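\documentclass[aps,pre,twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{\bf Elementary Proof of the First-order Firing Rate of
Integrate-and-fire Neurons with Fast Synaptic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Andrieux--Monnai formula for the firing rate of
an integrate-and-fire neuron with an Ornstein--Uhlenbeck current and a
refractory period. The formula holds to first order in the square root of the
ratio of synaptic to membrane time constants, for smooth drifts that exceed a
positive constant at very negative voltages and grow, with their first two
derivatives, at most polynomially. Its constant $-\zeta(1/2)$ is obtained from
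closed paths of the current, without solving a boundary layer equation.
\end{abstract}

\maketitle

\section{Introduction}

The input of a cortical neuron fluctuates strongly, and synaptic filtering
gives these fluctuations a correlation time $\tau_s$. Even when $\tau_s$ is
much shorter than the membrane time constant $\tau_m$ the effect on the firing
rate is appreciable, because it is of order $\epsilon=\sqrt{\tau_s/\tau_m}$.
This correction matters in mean-field descriptions of networks, which are
built on the rate of a single neuron.

For integrate-and-fire (IF) neurons driven by white noise the rate is
classical \cite{S51,CR71}. The first-order correction was found in
Ref.~\cite{BS98} for a current that is at equilibrium at the reset, and in
Ref.~\cite{FB02} for a neuron with no refractory period. Andrieux and Monnai
\cite{AM09} treated an arbitrary refractory period $\tau_r$. According to
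their formula, the white noise expression remains valid if the threshold is
raised by $\epsilon\sigma\alpha$ and the reset by
$\epsilon\sigma\alpha e^{-\tau_r/\tau_s}$, where $\sigma$ is the noise
amplitude and $\alpha=-\zeta(1/2)$. The derivations known to us, including the
streamlined one of Schuecker, Diesmann and Helias \cite{SDH15}, match a formal
expansion of the Fokker--Planck equation to a boundary layer. They take
$\alpha$ from the solution of a kinetic half-space problem, which rests on
Wiener--Hopf factorization or half-range eigenfunction expansions
\cite{MW85,DHL87,HDL89,KH98}.

Here we prove the formula with remainder $o(\epsilon)$, including the value of
$\alpha$, without that solution and without matching. The drift is required to
be smooth, of polynomial growth, and restoring at very negative voltages, as
specified in Sec.~\ref{sec.model}. It\^o's formula expresses the mean first
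passage time (MFPT) through the mean currents at threshold and at reset. The
first of these has a limit that is the same for all such neurons. We compute
it by closing the path of the current into a loop. A loop can be rotated in
time, and this symmetry reduces the calculation to two Gaussian integrals.

Several of the ideas are borrowed from other fields. Reading a boundary shift
as a mean overshoot is the principle of corrected diffusion approximations
\cite{S79,GM10,M26}, and we implement it with a perturbed test function
\cite{PSV77}. The rotation argument is the one behind the identities of Kac
and Spitzer and the ballot theorem of Tak\'acs \cite{KST}; such identities
also produce $\zeta(1/2)$ for Gaussian random walks \cite{CP97}. Loop measures
of diffusions are studied in Ref.~\cite{L13}, and decompositions of integrated
processes at the zeros of the integrand in Ref.~\cite{BBT23}. What we add is
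the loop identity \eqref{loop}, which we have not seen elsewhere, and the
resulting proof.

\section{Neuron model and reduced variables}
\label{sec.model}

We use the model of Ref.~\cite{AM09}. Below threshold the voltage and the
current obey
\begin{equation}
\tau_m\dot V=f(V)+I/g\,,\quad \tau_s\dot I=-I+\mu+\sqrt D\,\xi\,,
\end{equation}
with $\xi$ a unit Gaussian white noise. When $V$ reaches $V_T$ a spike is
emitted, and after a time $\tau_r$ the voltage restarts from $V_R<V_T$. The
current runs without interruption.

Put $v=gV$, $\sigma^2=D/2\tau_m$ and $z=\epsilon(I-\mu)/\sigma$, and measure
time in units of $\tau_m$. Then
\begin{equation}
dv=\Big[b(v)+\frac{\sigma z}{\epsilon}\Big]dt\,,\quad
dz=-\frac{z}{\epsilon^2}dt+\frac{\sqrt2}{\epsilon}dW\,,
\label{model}
\end{equation}
where $b(v)=gf(v/g)+\mu$ and $W$ is a standard Brownian motion. The threshold
is $\theta=gV_T$ and the reset is $\eta=gV_R$. We keep $b$, $\sigma>0$ and
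$\eta<\theta$ fixed as $\epsilon\to0$. On $(-\infty,\theta]$ we assume that
\begin{equation}
\begin{gathered}
b\in C^2\,,\qquad \liminf_{v\to-\infty}b(v)>0\,,\\
b,\ b',\ b''\ \text{grow at most polynomially.}
\end{gathered}
\label{cond}
\end{equation}
This covers the leaky neuron $b=\mu-v$, the perfect neuron $b=\mu>0$, and the
quadratic and exponential neurons with a finite threshold. We extend $b$ to a
$C^2$ function on the line, equal to $1$ for large $v$.

The white noise MFPT is $H(\theta)-H(\eta)$, where
\begin{equation}
H'(v)=\frac1{\sigma^2}\int_{-\infty}^v
\exp\Big(-\frac1{\sigma^2}\int_u^v b\Big)du\,.
\label{H}
\end{equation}
Condition \eqref{cond} makes $H'$ bounded, and $\sigma^2H''+bH'=1$.

Let $T$ be the first passage time at $\theta$ starting from $(\eta,z_0)$, and
let $Z=z_T$ be the threshold current. The currents at successive resets form a
Markov chain, and a stationary regime is an invariant law of this chain. In
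such a regime we write $c_1=\E z_0$ and $\mean{T}=\tau_m\E T$. The firing rate
is
\begin{equation}
\Phi=\frac1{\tau_r+\mean{T}}\,.
\label{rate}
\end{equation}

\section{Firing rate in the stationary regime}
\label{sec.rate}

Besides textbook stochastic calculus (It\^o's formula, the strong Markov
property, the Cameron--Martin--Girsanov theorem \cite{RY}), we use only the
classical integral \cite{T86}
\begin{equation}
\zeta(1/2)=\int_0^\infty\Big(\frac1{e^s-1}-\frac1s\Big)
\frac{ds}{\sqrt{\pi s}}\,.
\label{zeta}
\end{equation}
By an affine change of the voltage we take $\sigma=1$ and $\theta=0$ until the
final statement. Throughout, $\epsilon$ is small, and constants $C$ depend
only on $b$ and $\eta$. The generator of \eqref{model} is
\begin{equation*}
\cL=\epsilon^{-2}(\partial_z^2-z\partial_z)+(b+z/\epsilon)\partial_v\,.
\end{equation*}
We measure the size of the current with the weight $A(z)=e^{z+z^2/4}$, which
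satisfies $A\ge1/e$ and
\begin{equation}
A''-zA'=\big(\tfrac32-\tfrac14z^2\big)A\le C-A\,.
\label{A}
\end{equation}

\step{(i) The MFPT for a given reset current.}
Let $Z_L$ be the current at the first passage of $v$ at $-\epsilon L$, for
$0\le L<|\eta|/\epsilon$, so that $Z_0=Z$. We show that
\begin{align}
\E T={}&H(0)-H(\eta)+\epsilon\big[H'(0)\,\E Z-H'(\eta)z_0\big]\nonumber\\
&+O\big(\epsilon^2A(z_0)\big)\,,\label{mfpt}\\
\E A(Z_L)\le{}&C+C\epsilon e^LA(z_0)\,.\label{tight}
\end{align}

The reason for \eqref{mfpt} is that the singular terms cancel in the variable
$x=v+\epsilon z$:
\begin{equation*}
dx=b(v)\,dt+\sqrt2\,dW\,.
\end{equation*}
Thus $x$ is nearly the white noise neuron, and it travels from
$\eta+\epsilon z_0$ to $\epsilon Z$. To make this precise, choose
$0<\kappa\le1$ with $b\ge2\kappa$ near $-\infty$, put $h=b'H'$, and define
\begin{gather*}
\Psi=H(x)-\epsilon^3z\,h(v)\,,\\
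w=e^{-\kappa x}+A\,,\qquad U=e^{-\kappa x}+\epsilon^2A\,.
\end{gather*}
We work on $v\le0$. There every polynomial in $(v,z)$ is $O(w)$. Since
$x\le\epsilon|z|$ we also have $x^2\le CU$, and hence $\Psi^2\le C(1+U)$.
Taylor's formula gives
\begin{align}
\cL\Psi={}&1+[b(v)-b(x)]H'(x)+\epsilon z\,h(v)\nonumber\\
&-\epsilon^2z[z+\epsilon b(v)]h'(v)=1+O(\epsilon^2w)\,.
\label{LPsi}
\end{align}
Moreover
\begin{equation*}
\cL e^{-\kappa x}=\kappa[\kappa-b(v)]e^{-\kappa x}
\le-\kappa^2e^{-\kappa x}+Ce^{|z|}\,,
\end{equation*}
so by \eqref{A} there are constants $C_*,\delta>0$ with
$\cL U\le C_*-2\delta w$. Consequently $\cL(U-C_*\Psi)\le-\delta w$, while
$U-C_*\Psi\ge U/2-C$.

Apply It\^o's formula to $U-C_*\Psi$ up to
$T_n=T\wedge n\wedge\inf\{t:|v|+|z|\ge n\}$. We obtain
\begin{equation}
\E\,U(v_{T_n},z_{T_n})+\E\int_0^{T_n}w\,dt\le CA(z_0)\,.
\label{occ}
\end{equation}
As $b$ is bounded below there is no explosion, and $T_n\uparrow T$. Hence
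$\E T<\infty$, and $\Psi(v_{T_n},z_{T_n})$ is bounded in $L^2$. We may
therefore let $n\to\infty$ in It\^o's formula for $\Psi$, which yields
\begin{equation*}
\E T=\E\Psi(0,Z)-\Psi(\eta,z_0)+O\big(\epsilon^2A(z_0)\big)\,.
\end{equation*}
Expanding $H$ gives \eqref{mfpt}, once \eqref{tight} is known.

For \eqref{tight} take $\psi=e^{v/\epsilon}(A-Ke^z)$. Then
\begin{multline}
\epsilon^2e^{-v/\epsilon}\cL\psi
=\big(\tfrac32+\epsilon b+z-\tfrac14z^2\big)A\\
-K(1+\epsilon b)e^z\,.
\label{Lpsi}
\end{multline}
If $|\epsilon b|\le1/2$, the first term is positive only for $z$ in a fixed
bounded interval. So there is an absolute constant $K>0$ such that
\begin{equation}
\cL\psi\le0\quad\text{wherever }|\epsilon b(v)|\le1/2\,.
\label{super}
\end{equation}
This covers $\eta\le v\le0$. For $v<\eta$, comparison with the case $b=0$
gives $\cL\psi\le b\psi/\epsilon\le C\epsilon w$, because of the factor
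$e^{v/\epsilon}$. Now stop at the level $-\epsilon L$. Since $\psi$ is bounded
below, It\^o's formula, Fatou's lemma and \eqref{occ} give
\begin{equation*}
e^{-L}\,\E\big[A(Z_L)-Ke^{Z_L}\big]
\le\big(e^{\eta/\epsilon}+C\epsilon\big)A(z_0)\,.
\end{equation*}
As $A-Ke^z\ge A/2-C$, this proves \eqref{tight}.

\step{(ii) The threshold current is universal.}
We show that there is a number $\alpha$, independent of $b$, $\eta$ and the
law of $z_0$, such that as $\epsilon\to0$
\begin{equation}
\E Z\to\alpha\quad\text{whenever }\E A(z_0)\text{ stays bounded.}
\label{univ}
\end{equation}

First, a path almost surely does not touch the threshold without crossing it.
Continue the path without reset and let $T^+=\inf\{t:v_t>0\}$. Replace $z_t$
by $z_t+rte^{-t}$. Then $v_t$ increases strictly with $r$ for each $t>0$, so
the intervals $(T(r),T^+(r))$ are disjoint and only countably many are
nonempty. By Fubini's theorem, $T(r)=T^+(r)$ almost surely for some $r$. The
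shifted laws are equivalent by the Cameron--Martin theorem, so the same holds
for $r=0$. It follows that $T$ and $Z$ are almost surely continuous under
locally uniform perturbations of the path. In particular the law of $Z$ is
weakly continuous in $z_0$. The argument also applies when $b=0$.

In the variables $y=v/\epsilon$ and $s=t/\epsilon^2$ the model reads
\begin{equation}
dy=[z+\epsilon b(\epsilon y)]\,ds\,,\quad dz=-z\,ds+\sqrt2\,dB\,,
\label{fast}
\end{equation}
with $B$ a standard Brownian motion. As $\epsilon\to0$ its paths converge
locally uniformly to those of the \emph{free process} $dy=z\,ds$. For the free
process $d(y+z)=\sqrt2\,dB$ and $z_s=o(\sqrt s)$, so $y$ reaches every level.
Let $F_{L,z}$ be the law of its current at the first passage at $0$, starting
from $(-L,z)$. In total variation, and uniformly for bounded $z$,
\begin{equation}
\|F_{L,z}-F_{L,0}\|\to0\quad\text{as }L\to\infty\,.
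\label{forget}
\end{equation}
Indeed, the vector $\big((y_s+z_s+L)/\sqrt{2s},\,z_s\big)$ is Gaussian with a
law independent of $L$. As $s\to\infty$ its mean tends to zero and its
covariance to the identity. So at a large fixed time $s$ the two starting
points give nearly the same law. The probability of reaching $0$ before this
time vanishes as $L\to\infty$, and the Markov property gives \eqref{forget}.

Now take any sequence $\epsilon\to0$ with $\E A(z_0)$ bounded. By
\eqref{tight}, along a subsequence the law of $Z_L$ converges for every
integer $L\ge0$ to a law $\nu_L$, and $\int A\,d\nu_L\le C$ uniformly in $L$.
The strong Markov property at the level $y=-L$ and the continuity just proved
give
\begin{equation*}
\nu_0=\int\nu_L(dz)\,F_{L,z}\qquad(L\ge1)\,.
\end{equation*}
The $\nu_L$ are tight, so \eqref{forget} implies $\nu_0=\lim_LF_{L,0}$. This
limit involves only the free process. Call its mean $\alpha$. Since
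\eqref{tight} makes $Z$ uniformly integrable, \eqref{univ} follows.

\step{(iii) Closing the path into a loop.}
Start the free process at $(0,0)$. Let $s_a$ be the first passage time of $y$
at $a>0$, and let $J_a\ge0$ be the current at that time. Let $S$ be the first
zero of a current started at $z$, and put $\phi(z)=\E_ze^{-qS}$ for $q>0$. We
prove the exact identity
\begin{equation}
\int_0^\infty\E\big[e^{-qs_a}\phi(J_a)\big]da
=\int_0^\infty e^{-qs}m(s)\,ds\,,
\label{loop}
\end{equation}
where
\begin{equation}
m(s)=\frac1{\sqrt{\pi s}\,(1-e^{-s})}
-\sqrt{\frac8\pi}\,\frac{e^{-s}}{(1-e^{-2s})^{3/2}}\,.
\label{m}
\end{equation}

Fix $s>0$ and put $\rho=e^{-s}$. The transition density $p_s(z,z')$ of the
current is Gaussian with mean $\rho z$ and variance $1-\rho^2$. Let
$P^s_{z,z'}$ be the law of its bridge from $z$ to $z'$ in time $s$, multiplied
by $p_s(z,z')$. The measure
\begin{equation*}
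\Pi=\int_{-\infty}^\infty P^s_{z,z}\,dz
\end{equation*}
is carried by loops of duration $s$. It is invariant under rotations of time
modulo $s$, because its finite-dimensional densities are cyclic products of
transition densities. For any path of the current write
$y_r=\int_0^rz_u\,du$, and let $\cR$ be the event that $y$ is maximal at the
final time. We compute $\Pi[z_s;\cR]=\int_\cR z_s\,d\Pi$ in two ways.

For the first computation, extend a loop periodically, so that
$y_{r+s}=y_r+y_s$. Call $r$ a record if $y_r$ is the maximum of $y$ on
$[r-s,r]$. If $y_s<0$ there are no records. If $y_s\ge0$, the records are the
times at which $y_r$ equals $M_r=\sup_{u\le r}y_u$. The function $M$ gains
$y_s$ over one period, and $dM_r=z_r\mathbf 1_{\{r\text{ record}\}}dr$. In
both cases
\begin{equation*}
\int_0^sz_r\mathbf 1_{\{r\text{ record}\}}\,dr=y_s^+\,,
\end{equation*}
and rotation invariance gives $s\,\Pi[z_s;\cR]=\Pi[y_s^+]$.

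The law of $y_s$ under $\Pi$ is explicit. We have $z_s=\rho z_0+G$ with
$G=\sqrt2\int_0^se^{r-s}dB_r$, and on a loop $y_s=\sqrt2B_s$. So the density
of $y_s$ under $P^s_{z,z}$ is the joint density of $(\sqrt2B_s,G)$ taken at
$G=(1-\rho)z$. Integration over $z$ leaves $(1-\rho)^{-1}$ times the centered
Gaussian density of variance $2s$. Therefore
\begin{equation}
\Pi[z_s;\cR]=\frac1{\sqrt{\pi s}\,(1-\rho)}\,.
\label{all}
\end{equation}

For the second computation, note that only loops with $z_0=z_s>0$ contribute.
Those that stay positive all belong to $\cR$. By reflection of the current at
its first zero, their contribution is
\begin{multline}
\int_0^\infty z\,[p_s(z,z)-p_s(z,-z)]\,dz\\
=\frac1{\sqrt{2\pi(1-\rho^2)}}
\Big(\frac{1+\rho}{1-\rho}-\frac{1-\rho}{1+\rho}\Big)\,.
\label{positive}
\end{multline}
The difference of \eqref{all} and \eqref{positive} is $m(s)$, which is thus
the contribution of the loops that visit zero. On such a loop $y$ increases
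until the first zero $S$, so $\cR$ depends only on the path after $S$. The
strong Markov property gives
\begin{equation*}
m(s)=\int_0^\infty z\,dz\int_0^s\Prob_z(S\in dr)\,P^{s-r}_{0,z}(\cR)\,.
\end{equation*}
All terms are nonnegative, and the Laplace transform of this convolution is
\begin{equation*}
\E\int_0^\infty e^{-qs}\phi(z_s)\,
z_s\mathbf 1_{\{y_s=\max_{[0,s]}y\}}\,ds
\end{equation*}
for the free process started at $(0,0)$. The change of variable
$a=\max_{[0,s]}y$ turns this into the left side of \eqref{loop}.

\step{(iv) The value of $\alpha$.}
We expand both sides of \eqref{loop} at $q=\epsilon^2\to0$. From \eqref{m},
\begin{align*}
m(s)={}&\frac1{\sqrt{\pi s}}
+\frac1{\sqrt{\pi s}}\Big(\frac1{e^s-1}-\frac1s\Big)\\
&+\frac d{ds}\bigg[\sqrt{\frac8{\pi(e^{2s}-1)}}-\frac2{\sqrt{\pi s}}\bigg]\,.
\end{align*}
The last two terms are $O(s^{-1/2})$ at zero and $O(s^{-3/2})$ at infinity,
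and the square bracket vanishes at both ends. By \eqref{zeta} and dominated
convergence, the right side of \eqref{loop} is
\begin{equation}
1/\epsilon+\zeta(1/2)+o(1)\,.
\label{right}
\end{equation}

On the left side we change measure with the exponential martingale
$e^{\epsilon(y_s+z_s)-\epsilon^2s}$, which gives $\sqrt2B$ the drift
$2\epsilon$. Under the new law, with expectation $\widetilde\E$, the pair
$(y-a,z-2\epsilon)$ solves \eqref{fast} with $b=2$. It is a perfect IF neuron
with $\eta=-\epsilon a$, $z_0=-2\epsilon$ and $Z=J_a-2\epsilon$. The time
$s_a$ is finite under both laws, so
\begin{equation*}
\E\big[e^{-\epsilon^2s_a}\phi(J_a)\big]
=e^{-\epsilon a}\,\widetilde\E\big[e^{-\epsilon J_a}\phi(J_a)\big]\,.
\end{equation*}
With $J=J_{r/\epsilon}$, the left side of \eqref{loop} therefore equals
\begin{equation}
\frac1\epsilon-\int_0^\infty e^{-r}\,
\widetilde\E\bigg[\frac{1-e^{-\epsilon J}\phi(J)}\epsilon\bigg]dr\,.
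\label{left}
\end{equation}
For $z\ge0$ reflection gives $\Prob_z(S>s)\le z/\sqrt{e^{2s}-1}$, whence
$0\le1-\phi(z)\le\epsilon^2\E_zS\le C\epsilon^2z$. The bracket in \eqref{left}
is thus $J+O(\epsilon(1+J^2))$. For each $r>0$, \eqref{univ} gives
$\widetilde\E J\to\alpha$. Finally, when $b=2$ and $\epsilon\le1/4$,
inequality \eqref{super} holds everywhere. Hence
$\widetilde\E[A(Z)-Ke^Z]\le A(-2\epsilon)$, which bounds $\widetilde\E J^2$
uniformly in $r$ and $\epsilon$. By dominated convergence, \eqref{left} is
$1/\epsilon-\alpha+o(1)$. Comparison with \eqref{right} gives
\begin{equation}
\alpha=-\zeta(1/2)\,.
\end{equation}

\step{(v) The reset current.}
Let $z_0'$ be the current at the next reset. It is obtained by running the
current from $Z$ for a time $s=\tau_r/\tau_s$. Thus
\begin{equation}
\E z_0'=e^{-\tau_r/\tau_s}\,\E Z\,,
\label{decay}
\end{equation}
and \eqref{A} gives $\E A(z_0')\le\E A(Z)+C$. With \eqref{tight} we find, for
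small $\epsilon$ and every $\tau_r\ge0$,
\begin{equation}
\E[A(z_0')\,|\,z_0]\le C+\tfrac12A(z_0)\,.
\label{contract}
\end{equation}
The transition law is weakly continuous in $z_0$ by step (ii). By
\eqref{contract} the time-averaged laws of the chain started at a point are
tight, and any of their limit points is invariant. So a stationary regime
exists.

For any invariant law $\chi$, iterating \eqref{contract} $j$ times gives
\begin{equation*}
\int(A\wedge n)\,d\chi\le\int\big[(2C+2^{-j}A)\wedge n\big]d\chi\,.
\end{equation*}
Letting $j\to\infty$ and then $n\to\infty$ we get $\int A\,d\chi\le2C$. Hence
\eqref{univ} applies along every sequence of refractory periods and stationary
regimes, and \eqref{decay} determines $c_1$. Averaging \eqref{mfpt} over
$\chi$ and restoring $\sigma$ and $\theta$, we have proved the result of
Ref.~\cite{AM09}.

\medskip\noindent\textbf{Theorem.}
\textit{Let $b$ satisfy \eqref{cond}, fix $\sigma>0$ and $\eta<\theta$, and
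put $\alpha=-\zeta(1/2)$. For all sufficiently small $\epsilon$ and every
$\tau_r\ge0$ a stationary regime exists. As $\epsilon\to0$, uniformly in
$\tau_r$ and in the stationary regime,
$c_1=\alpha e^{-\tau_r/\tau_s}+o(1)$, and the firing rate is \eqref{rate} with}
\begin{multline}
\mean{T}/\tau_m=H(\theta+\epsilon\sigma\alpha)\\
-H\big(\eta+\epsilon\sigma\alpha e^{-\tau_r/\tau_s}\big)+o(\epsilon)\,.
\label{main}
\end{multline}

If the law of the reset current is prescribed instead, with $\E A(z_0)$
bounded, then \eqref{mfpt} and \eqref{univ} give the same formula with reset
shift $\epsilon\sigma\,\E z_0$. The extension of $b$ above $\theta$ affects
only the remainder. For the leaky neuron, inserting $b=\mu-v$ in \eqref{H}
gives
\begin{equation}
\frac{\mean{T}}{\tau_m}=\sqrt\pi\int_{\eta^*}^{\theta^*}
e^{u^2}[1+{\rm erf}(u)]\,du+o(\epsilon)\,,
\end{equation}
with
\begin{equation*}
\theta^*=\frac{\theta-\mu}{\sqrt2\,\sigma}+\frac{\epsilon\alpha}{\sqrt2}\,,
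\quad
\eta^*=\frac{\eta-\mu}{\sqrt2\,\sigma}
+\frac{\epsilon\alpha}{\sqrt2}\,e^{-\tau_r/\tau_s}\,.
\end{equation*}

\section{Several synaptic currents}

Only the evaluation of $\alpha$ required a single current. Suppose that the
input is a sum of $n$ independent currents, with time constants $\tau_{s_k}$
and amplitudes $\sigma_k>0$. Let $\mu$ be the total mean, and put
$\sigma^2=\sum_k\sigma_k^2$ and $\epsilon^2=\tau_{s_1}/\tau_m$. Keep the
ratios $\gamma_k=\tau_{s_1}/\tau_{s_k}$ and $\omega_k=\sigma_k/\sigma$ fixed.
With $z_k=\epsilon(I_k-\mu_k)/\sigma\gamma_k$ and independent Brownian motions
$W_k$, the model becomes
\begin{align*}
dv&=\Big[b(v)+\frac\sigma\epsilon\sum_k\gamma_kz_k\Big]dt\,,\\
dz_k&=-\frac{\gamma_kz_k}{\epsilon^2}dt
+\frac{\sqrt2\,\omega_k}\epsilon dW_k\,.
\end{align*}

Set $z=\sum_kz_k$, and again take $\sigma=1$ and $\theta=0$. Then
$x=v+\epsilon z$ obeys the same equation as before. Steps (i), (ii) and (v)
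carry over with
\begin{align*}
A&=\exp\Big(z+\sum_k\gamma_kz_k^2/4\omega_k^2\Big)\,,\\
\Psi&=H(x)-\epsilon^3h(v)\sum_kz_k/\gamma_k\,.
\end{align*}
Indeed, the cancellation in \eqref{LPsi} is unchanged. In \eqref{A} and
\eqref{Lpsi} the expression $\frac32-\frac14z^2$ becomes
$1+\sum_k(\gamma_k/2-\gamma_k^2z_k^2/4\omega_k^2)$, and the linear term $z$ in
\eqref{Lpsi} becomes $\sum_k\gamma_kz_k$. The coefficients of $A$ still tend
to $-\infty$ at large currents, which is all that was used. In step (ii) one
shifts $z_1$ alone, and the vector
$\big((y+z+L)/\sqrt{2s},z_1,\dots,z_n\big)$ again has a centered nondegenerate
Gaussian limit.

The mean of $z_k$ at threshold therefore converges to a number $\lambda_k$
that depends only on the ratios $\gamma_j$ and $\omega_j$. Under condition
\eqref{cond}, formula \eqref{main} holds with threshold and reset shifts
\begin{equation}
\epsilon\sigma\lambda\equiv\epsilon\sigma\sum_k\lambda_k
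\quad\text{and}\quad
\epsilon\sigma\sum_k\lambda_ke^{-\tau_r/\tau_{s_k}}\,.
\end{equation}
For equal time constants $z$ is a single Ornstein--Uhlenbeck process and
$\lambda=\alpha$. We do not evaluate $\lambda$ otherwise.

For two inputs, Ref.~\cite{AM09} reports the numerical value
$\lambda\approx1.4$ and describes the correction as independent of the ratio
of the time constants. This cannot be exact for all parameters. Exchanging the
labels of the two inputs leaves the shift $\epsilon\sigma\lambda$ unchanged
but divides $\epsilon$ by $\sqrt{\gamma_2}$, so it multiplies $\lambda$ by
$\sqrt{\gamma_2}$.

\section{Conclusions}

We have proved the first-order firing rate formula for IF neurons whose drift
satisfies \eqref{cond}, uniformly in the refractory period. Both boundary
shifts have the same origin. The variable that follows the white noise
dynamics to first order is $v+\epsilon\sigma z$, and at each end of a passage
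it differs from the voltage by $\epsilon\sigma$ times the current.

The number $-\zeta(1/2)$ is the limiting mean current at threshold. The zeta
function enters through the total mass $(1-e^{-s})^{-1}$ of the loops of
duration $s$, so the boundary layer profile is never needed.

The remainder we obtain is $o(\epsilon)$. By \eqref{mfpt}, sharpening it to
$O(\epsilon^2)$ would follow from a rate $O(\epsilon)$ in \eqref{univ}, which
our compactness argument does not supply. The second-order terms fitted to
simulations in Ref.~\cite{AM09} are not addressed here.

\end{document}
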